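# The Frame-Size Threshold for Self-Learning in Spreading Code Optimization Via Discrete Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The aggressive random search of Krishnamurthy, Wang, and Yin optimizes a binary spreading code of length $P$ by comparing it with a random challenger once per frame of $M$ bits. We ask how long the frame must be for the search to spend its time at good codes. For real synchronous code-division multiple-access (CDMA) channels whose interference-plus-noise covariance has bounded spectrum, and for $M/P\to\infty$, the threshold is $M\asymp P^2/\log P$. Well below it, a randomly started search does no better than a random code, however long it runs. Well above it, the steady-state signal-to-interference-plus-noise ratio (SINR) is asymptotically optimal. At the threshold, the SINR concentrates at the mean of a Gibbs measure with an explicit temperature. This last result assumes a logarithmic Sobolev inequality, which holds for all these channels when $M\log P/P^2$ is a small constant, and for channels with bounded diagonal blocks at every constant. For an arbitrary objective on $N$ states with Gaussian comparison noise of variance $\sigma^2$, we show that the worst-case steady-state loss is $(1+o(1))\sigma\log N/\sqrt{2\log\log N}$.**

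***Index Terms*—Discrete stochastic optimization, Gibbs measure, invariant distribution, spreading code optimization, threshold.**

## I. Introduction

DISCRETE stochastic approximation algorithms are meant to do more than identify an optimizer eventually. They should also concentrate their samples on good candidates. Andradóttir's global search [2] keeps one incumbent and replaces it whenever a uniformly drawn challenger gives a better noisy measurement. Krishnamurthy, Wang, and Yin [1] applied it to CDMA spreading codes, estimating the SINR from a sample covariance matrix. They single out its *self-learning* property: the search is attracted to the best code.

The attraction theorem of [1], [2] says that the optimizer is visited more often than any other *single* code. There are $2^P$ codes, so this does not say what SINR a typical visited code has. We determine how that SINR depends on the frame size. One might expect $M$ of order $P$ to be enough, since this suffices to estimate all $2^P$ SINRs simultaneously to any fixed accuracy. In fact, almost $P^2$ bits per frame are needed.

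The closest earlier results are as follows.

- In [3], a different algorithm is designed so that its samples concentrate on the optimizers of a fixed finite set.
- Brandt *et al.* [4] study the same chain as we do. They bound the invariant mass of the best of $N$ states in terms of its extreme winning probabilities, and find that $O(\delta^{-2}\log N)$ duels per comparison suffice when it has a winning margin $\delta$. Here the best codes are separated by $O(1/P)$, and we need the law of the whole objective.
- Acharya *et al.* [5] show that one sequential pass with an adversarial comparator can lose about $\log N/\log\log N$ times the comparator's resolution. Theorem 2 below concerns independent noise and the steady state, and it has a sharp constant.
- Noise tolerance of local search on the hypercube is studied in [6].
- The idea that comparison noise acts approximately as a temperature is due to Ball, Fink, and Bowler [7], and a reversible relative of our chain is the Barrat–Mézard model [8]. Our chain is generally not reversible, and its effective temperature depends on the number of states.

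To our knowledge, neither the threshold nor the two limit laws in the abstract have appeared before.

The paper is organized as follows. Section II gives the model. Section III bounds the steady-state loss for a general objective and shows that the bound is asymptotically exact in the Gaussian worst case. Section IV establishes the CDMA threshold and the law at the threshold. It also shows that an acceptance margin reduces the required frame size to $O(P)$. Section V solves an example in closed form, and Section VI concludes. The longer proofs are in two appendices.

## II. System Description and Problem Formulation

### A. Notation

- $P$ is the spreading gain, $M$ is the (even) frame size, and $m=M/2$.
- $\mathcal S=\{\pm1\}^P$. Code $s$ is transmitted as $s/\sqrt P$, and $s^i$ is $s$ with chip $i$ reversed.
- $\Phi$ is the standard normal distribution function, and logarithms are natural.
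- $c,c_1,c_2,\dots$ are positive constants that may change from line to line. Constants and $o(\cdot)$ terms may depend on fixed parameters, but are uniform over codes.

### B. Channel and Algorithm

We use the synchronous model of [1] with unit noise variance. After User 1's own signal is removed, the observations are independent copies of
$$r=\frac1{\sqrt P}\sum_{k=2}^K A_kb_ks_k+n,\qquad C=\mathbf E\,rr^T .$$
Here the bits $b_k$ are independent and uniform on $\{\pm1\}$, and $n\sim\mathcal N(0,I)$ is independent of them. Up to a constant factor, the SINR of the linear minimum mean-square error receiver for code $s$ is
$$\varphi(s)=s^TC^{-1}s/P .$$
Let $\varphi^*=\max\varphi$, and let $\bar\varphi=\operatorname{tr}(C^{-1})/P$ be the mean SINR of a random code. We let $P\to\infty$ under the following assumption.

**(A)** $I\preceq C\preceq\Lambda I$ for a fixed $\Lambda$, and $M/P\to\infty$.

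The number of users, their amplitudes, and their codes are otherwise arbitrary. Under (A), $1/\Lambda\le\varphi\le1$.

**Algorithm 1 (Aggressive search [1], [2])**

*Step 1—Sampling:* Given the state $s=s^{(n)}$, draw $s'$ uniformly from $\mathcal S-\{s\}$. Form sample covariances $\hat C$ and $\hat C'$ from the two halves of frame $n$. Set $X=s^T\hat C^{-1}s/P$ and $X'=s'^T\hat C'^{-1}s'/P$.

*Step 2—Acceptance:* Set $s^{(n+1)}=s'$ if $X'>X$, and $s^{(n+1)}=s$ otherwise.

Write $p(s,s')=\Pr(X'>X)$. These probabilities lie in $(0,1)$, so the chain has a unique invariant distribution $\pi$. It is the limit of the occupation probabilities computed in [1]. Our problem is to find the law of $\varphi$ under $\pi$.

## III. Aggressive Search With a General Objective

In this section there are $N\ge2$ states with arbitrary values $f_i$, and $f^*=\max f_i$. The chain moves from $i$ to $j\ne i$ with probability $p(i,j)/(N-1)$, where $0<p(i,j)<1$.

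### A. Escape Rates

Define the *escape rate* $R(i)=\sum_{j\ne i}p(i,j)$.

*Lemma 1:* If the initial state is uniform, then the law $\pi_n$ at time $n$ satisfies $\pi_n(i)\le1/R(i)$ for all $n$ and $i$. Hence also $\pi(i)\le1/R(i)$.

*Proof:* We have $1/N\le1/R(i)$ and
$$\pi_{n+1}(i)\le\pi_n(i)\Big(1-\frac{R(i)}{N-1}\Big)+\frac1{N-1}.$$
The claim follows by induction. □

### B. Steady-State Loss

Suppose that $q>0$ and that $\bar F:(0,\infty)\to[0,1]$ is nonincreasing, with
$$p(i,j)\ge q\ \text{ if } f_j>f_i,\qquad p(i,j)\le\bar F(f_i-f_j)\ \text{ if } f_j<f_i. \tag{1}$$
Define
$$\Psi(\beta)=\beta\int_0^\infty e^{\beta t}\bar F(t)\,dt,\qquad N(x)=\#\{i:f_i\ge x\}.$$

*Theorem 1:* Assume (1). Let $x_0\le f^*$, $0\le\alpha<\beta$, and $A\ge0$. If $N(x)\le N(x_0)e^{A+\alpha(x_0-x)}$ for all $x\le x_0$, then
$$\mathbf E_\pi(x_0-f)_+\le\frac{A+\Psi(\beta)/q}{\beta-\alpha}. \tag{2}$$
In particular, for every objective and every $\beta>0$,
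$$\mathbf E_\pi(f^*-f)\le\frac{\log N+\Psi(\beta)/q}{\beta}. \tag{3}$$

*Proof:* We balance the probability flow across levels chosen by Riesz's rising-sun construction. For $x\le x_0$, put
$$\psi(x)=\log N(x)+\beta x,\qquad \psi^*(x)=\sup_{y\le x}\psi(y).$$
Call $x$ *regular* if $\psi(x)=\psi^*(x)$, and let $\mathcal I$ be the set of irregular points.

The function $\psi$ has slope $\beta$ apart from finitely many downward jumps. Thus $\psi^*$ is continuous and piecewise linear, with slope $\beta$ on the regular set and slope $0$ on $\mathcal I$. By hypothesis, $\psi^*(x_0-L)\le\psi(x_0)+A-(\beta-\alpha)L$. Therefore the Lebesgue measure of $\mathcal I$ satisfies
$$|\mathcal I\cap[x_0-L,x_0]|\le(A+\alpha L)/\beta\qquad(L\ge0). \tag{4}$$

Let $T(x)=\pi\{f<x\}$. In steady state, the flow into $\{f\ge x\}$ equals the flow out, so
$$qT(x)N(x)\le\sum_{i:f_i\ge x}\pi(i)\sum_{j:f_j<x}\bar F(f_i-f_j).$$
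If $x$ is regular, then $\#\{j:x-w\le f_j<x\}\le N(x)(e^{\beta w}-1)$ for every $w\ge0$. Since $\bar F$ is nonincreasing, it follows that
$$qT(x)\le\sum_{i:f_i\ge x}\pi(i)\int_0^\infty\beta e^{\beta w}\bar F(f_i-x+w)\,dw .$$
Integrating over regular $x$ gives
$$q\int_{\text{regular}}T\le\int_0^\infty(e^{\beta t}-1)\bar F(t)\,dt\le\Psi(\beta)/\beta .$$

Let $\ell=\mathbf E_\pi(x_0-f)_+=\int_{-\infty}^{x_0}T$. By (4),
$$\int_{\mathcal I}T=\mathbf E_\pi|\mathcal I\cap(f,x_0]|\le(A+\alpha\ell)/\beta .$$
Adding the two integrals gives $\beta\ell\le A+\alpha\ell+\Psi(\beta)/q$, which is (2). For (3), take $x_0=f^*$, $\alpha=0$, and $A=\log N$. □

### C. Gaussian Comparison Noise

*Theorem 2:* Let $p(i,j)=\Phi((f_j-f_i)/\sigma)$. Then, as $N\to\infty$,
$$\sup_{f\in\mathbb R^N}\mathbf E_\pi(f^*-f)=(1+o(1))\frac{\sigma\log N}{\sqrt{2\log\log N}} .$$

*Proof:* Fix $0<\epsilon<1$. Condition (1) holds with $q=1/2$ and $\bar F(t)=\Phi(-t/\sigma)$, and then $\Psi(\beta)\le e^{\beta^2\sigma^2/2}$. Choosing $\beta^2\sigma^2=2(1-\epsilon)\log\log N$ in (3) bounds the loss by $(1+o(1))(\log N)/\beta$.

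For the converse, let $\lambda^2=2(1+\epsilon)\log\log N$ and $f_j=-(\sigma/\lambda)\log j$ for $1\le j\le N$. Suppose $j\le Ne^{-\lambda^2}$. Every other state $k\le je^{\lambda^2}$ has $p(j,k)\ge\Phi(-\lambda)$. Hence
$$R(j)\ge\tfrac12je^{\lambda^2}\Phi(-\lambda)\ge cj(\log N)^{1+\epsilon}/\lambda .$$
By Lemma 1, these states $j$ have total invariant mass $O(\lambda(\log N)^{-\epsilon})\to0$. The loss is therefore at least $(1-o(1))(\sigma/\lambda)(\log N-\lambda^2)$. Now let $\epsilon\to0$. □

*Remark:* Measuring every state once with noise of the same order and keeping the best loses only $O(\sigma\sqrt{\log N})$. The search can lose much more through a long sequence of small mistakes.

## IV. The Frame-Size Threshold

Return to the CDMA model, with $f=\log\varphi$. The relevant parameter is
$$\gamma_P=\frac{\sqrt{M\log P}}{2P},\qquad\text{so that}\qquad\frac{P^2}m=\frac{\log P}{2\gamma_P^2}. \tag{5}$$

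The following heuristic explains this choice. Suppose that lowering $f$ by $t$ multiplies the number of available codes by $e^{\beta t}$. The comparison noise in $f$ has variance about $8/M$, so the code of rank $j$ has escape rate roughly $je^{4\beta^2/M}$. The reciprocals of these rates sum to about $Pe^{-4\beta^2/M}$. The search should thus leave levels with $\beta>\gamma_PP$ and be held at levels with $\beta<\gamma_PP$.

### A. Comparison Probabilities

A central limit theorem is not enough here, because comparisons of polynomially small probability matter. The bias of the estimator is also of the same order as the relevant SINR differences. Put
$$a_k=\frac{A_kC^{-1/2}s_k}{\sqrt P},\qquad u=\frac{C^{-1/2}s}{\sqrt{P\varphi(s)}},\qquad\chi(s)=\sum_k(u^Ta_k)^4,\qquad v(s)=2(1-\chi(s)).$$
The quantity $v(s)$ is the normalized variance appearing in [1, Proposition 1]. Since $|u|=1$ and $\sum_ka_ka_k^T=I-C^{-1}$, we have $2/\Lambda\le v(s)\le2$.

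*Proposition 1:* Assume (A).

a) For fixed $t>0$, $p(s,s')\to1$ uniformly over pairs with $f(s')\ge f(s)+t$.

b) Let $t=t_P\ge0$ satisfy $mt^2=o(P)$. If $f(s')\ge f(s)-t$ and $v(s),v(s')\ge v\ge 2/\Lambda$, then
$$-\log p(s,s')\le(1+o(1))\frac{mt^2}{4v}+o\Big(\frac{P^2}m+\log P\Big).$$

c) If $0<\gamma'<\liminf\gamma_P$, then (1) holds with some $q$ and $\bar F$ for which $\Psi(\gamma'P)/q=o(P)$.

The proof is in Appendix A.

### B. Below and Above the Threshold

*Theorem 3:* Assume (A).

i) If $\gamma_P\to0$ and $s^{(0)}$ is uniform, then for every $\epsilon>0$,
$$\sup_{n\ge0}\Pr\big(|\varphi(s^{(n)})-\bar\varphi|>\epsilon\big)\to0 .$$
The same concentration holds under $\pi$.

ii) If $\liminf\gamma_P\ge\gamma>0$, then
$$\limsup\mathbf E_\pi\log(\varphi^*/\varphi)\le(\log2)/\gamma .$$
In particular, the loss tends to zero if $\gamma_P\to\infty$.

Part ii) follows from (3) and Proposition 1c), with $\beta=\gamma'P$ and $\gamma'\uparrow\gamma$. Part i) is proved in Appendix B.

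*Remark:* Part i) concerns the codes at which the search spends its frames. It does not contradict the consistency of the most-visited-state estimate in [1], [2]. That estimate can be correct even when nearly all frames are spent at ordinary codes.

### C. At the Threshold

For $\theta\ge0$, define
$$\mu_\theta(s)=Z_\theta^{-1}e^{\theta P\varphi(s)},\qquad g(\theta)=\mathbf E_{\mu_\theta}\varphi .$$
The function $g$ is continuous and nondecreasing, with $g(0)=\bar\varphi$. We use the following logarithmic Sobolev condition.

**(L)** There are $\theta_0>0$ and $\kappa<\infty$, independent of $P$, with the following property. For all $\theta\in[0,\theta_0]$ and $h\in\mathbb R^P$, the probability measure $\mu\propto\mu_\theta(s)e^{h^Ts}$ satisfies, for every real function $F$,
$$\operatorname{Ent}_\mu(F^2)\le\kappa\,\mathbf E_\mu\sum_{i=1}^P\big(F(s)-F(s^i)\big)^2 .$$

*Theorem 4:* Assume (A) and $\gamma_P\to\gamma\in(0,\infty)$, and suppose (L) holds with $\theta_0>\gamma\Lambda^2$. Let $\theta_*$, which may depend on $P$, be the unique solution of
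$$\theta_*\,g(\theta_*)=\gamma. \tag{6}$$
Then $\pi\{|\varphi-g(\theta_*)|>\epsilon\}\to0$ for every $\epsilon>0$.

The proof is in Appendix B.

*Verification of (L):* Bauerschmidt and Bodineau [9, Theorem 1 and Section 2(ii)] prove this inequality for measures proportional to $\exp(\frac12s^TJs+h^Ts)$. Their condition is $\lambda_{\max}(J)-\lambda_{\min}(J)<1$, and their constant depends only on that difference. Here $J=2\theta C^{-1}$. Thus **every** channel satisfying (A) obeys (L) with $\theta_0=1/2$ and $\kappa=\kappa(\Lambda)$, and Theorem 4 applies whenever $\gamma<1/(2\Lambda^2)$.

If $C$ is also block diagonal with blocks of bounded size, then (L) holds for every $\theta_0$. Indeed, the two-point inequality holds uniformly in the field [9, eq. (2)], the interaction within a block is a bounded perturbation, and the inequality tensorizes. For these channels Theorem 4 applies to all $\gamma$.

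### D. Time Spent at the Optimizer Itself

Staying at an exact optimizer requires still longer frames.

*Proposition 2:* Assume (A). There is $c_0=c_0(\Lambda)>0$ such that, if $M\le c_0P^2\log P$, every maximizer $s^*$ has $\pi(s^*)\le P^{-1/5}$ for large $P$.

*Proof:* Let $k=\lceil P^2/m\rceil=o(P)$, and reverse a uniformly chosen set of $k$ chips of $s^*$. The resulting loss in $\varphi$ is nonnegative and has mean
$$\frac{4k(P-k)}{P(P-1)}(\varphi^*-\bar\varphi)\le\frac{4k}P .$$
By Markov's inequality, at least half of these codes have $f\ge f^*-9\Lambda k/P$ for large $P$. Proposition 1b) gives each of them
$$-\log p\le c_1(k+c_0\log P)+o(\log P),$$
where $c_1$ depends only on $\Lambda$. On the other hand, $\log\binom Pk\ge\frac12\log P+\frac k2\log(P/k)$. Choosing $c_1c_0<1/4$ gives $R(s^*)\ge P^{1/5}$, and Lemma 1 applies. □

### E. A Variation With an Acceptance Margin

The threshold comes from the acceptance rule, and a margin removes it. Margins are a known device in noisy search [10], [11].

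*Proposition 3:* Let $0<\Delta\le1$ and $P\ge2$, and change Step 2 to accept only if $X'>e^\Delta X$. There is an absolute constant $c$ such that $M\ge cP/\Delta^2$ implies, for every channel,
$$\pi\{\varphi<e^{-2\Delta}\varphi^*\}\le8\cdot3^{-P}.$$

*Proof:* By (7) below, outside an event of probability $\rho=4e^{-2P}$, both estimates have logarithmic error less than $\Delta/2$. Outside that event, a worse challenger is rejected, and the optimizer defeats any code in $\mathcal B=\{f<f^*-2\Delta\}$. Flow balance gives $(1-\rho)\pi(\mathcal B)\le2^P\rho$. □

## V. Example

*Example—Half-Loaded Walsh System:* Let $P/2$ be a power of two. Take $P/2$ interferers of amplitude $A$, whose codes are the Walsh sequences of length $P/2$ with every chip repeated twice. Then $C$ is block diagonal with $2\times2$ blocks, and
$$\varphi(s)=1-d\,y(s),\qquad d=\frac{A^2}{1+A^2},$$
where $y(s)$ is the fraction of chip pairs of $s$ whose two chips agree.

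Under $\mu_\theta$, the pairs agree independently with probability $1/(1+e^{2d\theta})$. Theorem 4 therefore shows that, for every $\gamma>0$, the steady-state SINR converges in probability to $1-dy$. Here $y\in(0,1/2)$ solves
$$\frac{1-dy}{2d}\log\frac{1-y}y=\gamma .$$
The search obtains the fraction $1-2y$ of the available gain $\varphi^*-\bar\varphi$. For 10-dB interferers, half of the gain requires asymptotically $M\approx0.87P^2/\log P$, and 90% of it requires $M\approx9.6P^2/\log P$.

## VI. Concluding Remarks

Under (A), the aggressive search begins to spend its frames at better-than-random codes when $M$ reaches order $P^2/\log P$. At that scale, and under (L), its SINR is that of a Gibbs sampler at the inverse temperature given by (6).

The positive results describe the steady state and do not remove the exponential time needed to reach it. For general channels and large finite $\gamma$, we have proved the bound in Theorem 3ii) but not an exact limit.

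## Appendix A: Proof of Proposition 1

Fix $s$. The whitened observations $x_j=C^{-1/2}r_j$ are isotropic and satisfy $\mathbf Ee^{w^Tx_j}\le e^{|w|^2/2}$. Put
$$G=\frac1m\sum_{j=1}^mx_jx_j^T-I,\qquad y_j=u^Tx_j,\qquad Y=u^TGu=\frac1m\sum_{j=1}^m(y_j^2-1).$$
Then $\operatorname{Var}(y_j^2)=v(s)$, and the logarithmic estimation error is
$$\zeta=\log\big(X/\varphi(s)\big)=\log u^T(I+G)^{-1}u .$$

The sample covariance bound [12, Theorem 4.6.1] and Bernstein's inequality give, with absolute constants,
$$\Pr\big(\|G\|^2>c_1(P+w)/m\big)\le2e^{-w}\qquad(w\ge0,\ P+w\le m), \tag{7}$$
$$\Pr(|Y|>t)\le2e^{-cmt^2}\qquad(0\le t\le1). \tag{8}$$
Since $(I+G)^{-1}=I-G+G(I+G)^{-1}G$, on the event $\|G\|\le1/4$ we have
$$\zeta=-Y+|Gu|^2+O(Y^2+\|G\|^3). \tag{9}$$
Take $w$ to be a small multiple of $mt$ in (7). Then (7)–(9) give absolute constants $c,c_2,t_0$ such that
$$\Pr(|\zeta|>t)\le4e^{-cmt^2}\qquad(c_2P/m\le t\le t_0). \tag{10}$$
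This proves part a). The next lemma shows that the bias is essentially the same for all codes.

*Lemma 2:* For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $P$ and every $s$,
$$\Pr\big(|\zeta+Y-P/m|>\epsilon P/m\big)\le e^{-c_\epsilon P}.$$

*Proof:* By (7)–(9), it suffices to prove the following for each $0<\epsilon<1$. The vector
$$W=\sqrt m\,Gu=m^{-1/2}\sum_j\xi_j,\qquad\xi_j=y_jx_j-u,$$
satisfies $||W|^2-P|\le\epsilon P$ outside an event of probability $e^{-cP}$.

The $\xi_j$ are centered, with covariance
$$\Gamma=I+uu^T-2\sum_k(u^Ta_k)^2a_ka_k^T .$$
Thus $0\preceq\Gamma\preceq2I$, and $\Gamma-I$ has trace norm at most $3$. For $0<\tau\le1/4$, it follows that $\det(I\pm\tau\Gamma)=(1\pm\tau)^Pe^{O(1)}$.

Every unit projection of $\xi_j$ is subexponential with an absolute constant. Hence, uniformly over $|\omega|^2\le c_3P$ for any fixed $c_3$,
$$\log\mathbf Ee^{\sqrt\tau\omega^TW}=\tfrac\tau2\omega^T\Gamma\omega+o(P),\qquad\log\big|\mathbf Ee^{i\sqrt\tau\omega^TW}\big|=-\tfrac\tau2\omega^T\Gamma\omega+o(P). \tag{11}$$
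The errors are $O(m(P/m)^{3/2})$, which is $o(P)$.

We now use Gaussian linearization. Let $\omega\sim\mathcal N(0,I_P)$ be independent of $W$, and take $c_3$ so large that $\Pr(|\omega|^2>c_3P)\le e^{-P}$. Averaging the second estimate in (11) over $\omega$ gives
$$\mathbf Ee^{-\tau|W|^2/2}\le(1+\tau)^{-P/2}e^{o(P)}+e^{-P}.$$

By (7), the event $\mathcal E=\{|W|^2\le2c_1P\}$ has probability at least $1-2e^{-P}$. On $\mathcal E$, after enlarging $c_3$ if necessary,
$$\mathbf E_\omega\big[e^{\sqrt\tau\omega^TW};\,|\omega|^2\le c_3P\big]=e^{\tau|W|^2/2}\Pr\nolimits_\omega\big(|\omega+\sqrt\tau W|^2\le c_3P\big)\ge\tfrac12e^{\tau|W|^2/2}.$$
The first estimate in (11) then gives
$$\mathbf E[e^{\tau|W|^2/2};\mathcal E]\le(1-\tau)^{-P/2}e^{o(P)}.$$
Markov's inequality with $\tau=\epsilon/4$ yields both tails. □

Let primes refer to the challenger, and put $D=\zeta'-\zeta$. Then $p(s,s')=\Pr(D>f(s)-f(s'))$. By Lemma 2,
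$$|D-(Y-Y')|\le2\epsilon P/m \tag{12}$$
outside an event of probability $2e^{-c_\epsilon P}$. The variable $Y-Y'$ is an average of $m$ independent, identically distributed, centered, uniformly subexponential variables. Their variance is $\varsigma^2=v(s)+v(s')\in[4/\Lambda,4]$.

*Part b):* We use Cramér's theorem in its uniform form [13]. For large $m$ and all sufficiently small $\tau\ge0$, with constants depending only on $\Lambda$, it gives
$$\Pr(Y-Y'>\tau)=\Phi(-\tau\sqrt m/\varsigma)\,e^{O(1+m\tau^3)} .$$
Take $\tau=t+2\epsilon P/m$. This probability is $e^{-o(P)}$, so the exceptional event in (12) is negligible. Use $\varsigma^2\ge2v$ and
$$m\tau^2\le(1+\epsilon)mt^2+4\epsilon(1+\epsilon)P^2/m .$$
Letting $\epsilon\to0$ after $P\to\infty$ proves b).

*Part c):* Here $P^2/m=O(\log P)$. Part b) with $t=0$ gives $q=P^{-o(1)}$. Define $\bar F(t)=\max_{s,s'}\Pr(D>t)$ for $t\le\log\Lambda$, and $\bar F(t)=0$ for larger $t$. Put $\beta=\gamma'P$ and $t_1=(\log P)^2/P$.

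Since $\beta/m\to0$, we have $\log\mathbf Ee^{\beta(Y-Y')}\le(2+o(1))\beta^2/m$. For $t\le t_1$, Chernoff's bound and (12) give
$$e^{\beta t}\bar F(t)\le\exp\Big(\frac{(2+o(1))\beta^2+2\epsilon\beta P}m\Big)+2e^{\beta t_1-c_\epsilon P}.$$
Because $\epsilon$ is arbitrary, (5) shows that the left side is at most $P^{(\gamma'/\gamma_P)^2+o(1)}$.

For $t_1<t\le\log\Lambda$, (10) gives
$$\bar F(t)\le8e^{-cm\min(t,t_0)^2}\le8e^{-2\beta t}$$
for large $P$, since $mt_1/P\to\infty$ and $m/P\to\infty$. Integrating over the two ranges yields $\Psi(\beta)/q\le P^{(\gamma'/\gamma_P)^2+o(1)}=o(P)$. □

## Appendix B: Proof of Theorems 3 and 4

Write $H=P\varphi$ and $V(z)=\#\{s:\varphi(s)\ge z\}$. Ordering the codes by SINR shows that
$$\sum_s\frac1{V(\varphi(s))}\le1+P\log2. \tag{13}$$
For every $\mathcal B\subseteq\{\varphi\ge z\}$ and $\rho>0$, the definition of $\mu_\theta$ gives
$$|\mathcal B|\le Z_\theta e^{-\theta Pz}\mu_\theta(\mathcal B),\qquad V(z)\ge Z_\theta e^{-\theta P(z+\rho)}\mu_\theta\{z\le\varphi\le z+\rho\}. \tag{14}$$
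The off-diagonal part of $C^{-1}$ has operator norm at most $1$. Hence
$$\sum_i\big(H(s)-H(s^i)\big)^2\le16P\qquad\text{for every }s. \tag{15}$$

*Lemma 3:* Assume (A) and (L), and fix $\theta_1<\theta_0$. The following hold uniformly for $0\le\theta\le\theta_1$ and large $P$.

a) $0\le g'(\theta)\le8\kappa$ and $\operatorname{Var}_{\mu_\theta}\varphi\le8\kappa/P$.

b) For each $\epsilon>0$ there is $\delta>0$ with $\mu_\theta\{\varphi\ge g(\theta)+\epsilon\}\le e^{-\delta P}$.

c) For each $\tau>0$ there is $c>0$ with $\mu_\theta\{\chi>\tau\}\le e^{-cP}$.

*Proof:* Linearizing (L) gives the Poincaré inequality with constant $\kappa/2$. By (15), $\operatorname{Var}_{\mu_\theta}H\le8\kappa P$ on $[0,\theta_0]$, which proves a). Integrating this bound twice gives
$$\log\mathbf E_{\mu_\theta}e^{\lambda(H-Pg(\theta))}\le4\kappa P\lambda^2\qquad(0\le\lambda\le\theta_0-\theta_1),$$
which proves b).

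For c), the Poincaré inequality gives $\operatorname{Var}(w^Ts)\le2\kappa|w|^2$ in every external field. Since $\mu_\theta$ is symmetric, $\log\mathbf E_{\mu_\theta}e^{w^Ts}\le\kappa|w|^2$.

Suppose $\chi(s)>\tau$. Because $\sum_k(u^Ta_k)^2\le1$, some $k$ has $(u^Ta_k)^2>\tau$. Such a $k$ has $|a_k|^2>\tau$, and there are at most $P/\tau$ indices with this property. It also has $(w_k^Ts)^2>\tau P/\Lambda$, where $w_k=C^{-1/2}a_k$ and $|w_k|\le1$. A union bound gives
$$\mu_\theta\{\chi>\tau\}\le(2P/\tau)e^{-\tau P/(4\kappa\Lambda)} .$$
This proves c). □

The next lemma controls the number of codes over SINR intervals as short as $O(1/P)$.

*Lemma 4:* Assume (A) and (L), and let $0\le\theta\le\theta_0$. If $\mu_\theta\{\varphi\ge z'\}\le e^{-\delta P}$, then for all $z\ge z'$,
$$V(z')\ge V(z)\,e^{\theta P(z-z')-\theta L},\qquad L=8\sqrt{\kappa/\delta}.$$

*Proof:* The claim is trivial if $P(z-z')\le L$ or $V(z)=0$, so assume otherwise. Put
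$$T(w)=\mu_\theta\{H\ge Pz'+w\},\qquad F=\min\{1,(H-Pz')_+/L\}.$$
Jensen's inequality gives
$$\operatorname{Ent}(F^2)\ge\mathbf EF^2\,\log\frac1{\mu_\theta\{F\ne0\}}\ge\delta P\,T(L).$$

On any edge of the cube along which $F$ changes, the endpoint with larger $H$ has the larger mass and lies in $\{H\ge Pz'\}$. By (15), the right side of (L) is therefore at most $32\kappa PT(0)/L^2$. Thus $T(L)\le T(0)/2$, and
$$\mu_\theta\{z'\le\varphi<z'+L/P\}\ge T(L)\ge\mu_\theta\{\varphi\ge z\}.$$
Now apply both inequalities in (14). □

### Proof of Theorem 3i)

Use (L) with $\theta_0=1/2$. Fix $\epsilon>0$ and put
$$\theta=\min\{1/4,\ \epsilon/(16\kappa)\},\qquad a=4\theta/\Lambda^2,\qquad t=aP/m .$$
Then $g(\theta)\le\bar\varphi+\epsilon/2$ and $t\to0$. Also $\log P=o(P^2/m)$, by (5).

Let $z=\varphi(s)\ge\bar\varphi+\epsilon$ and $z'=ze^{-t}$. For large $P$, we have $z'\ge g(\theta)+\epsilon/4$. Lemmas 3b) and 4 give
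$$V(z')\ge V(z)\exp\big((a\theta/\Lambda-o(1))P^2/m\big).$$
By Proposition 1b) with $v=2/\Lambda$, every challenger counted by $V(z')$ is accepted with probability at least $\exp(-(a^2\Lambda/8+o(1))P^2/m)$.

Since $a\theta/\Lambda-a^2\Lambda/8=2\theta^2/\Lambda^3>0$, we obtain $R(s)\ge P^2V(z)$ for large $P$. By Lemma 1 and (13), these codes have total probability $O(1/P)$ at every time.

For the other tail, Lemma 3a) at $\theta=0$ shows that all but $o(2^P)$ codes have SINR within $\epsilon/2$ of $\bar\varphi$. The $o(2^P)$ codes with $\varphi\le\bar\varphi-\epsilon$ therefore have $R\ge2^{P-1}$, by Proposition 1a). Lemma 1 completes the proof. □

### Proof of Theorem 4

Fix $\theta_1\in(\gamma\Lambda^2,\theta_0)$. Since $1/\Lambda\le g\le1$, we have $\gamma\le\theta_*\le\gamma\Lambda<\theta_1$.

*Step 1—The SINR is not lower.* Fix $0<\rho<1$, and put $\theta=(1-\rho)\theta_*$ and $z_0=g(\theta)-P^{-1/4}$. By Lemma 3a), for large $P$,
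$$\mu_\theta\{z_0\le\varphi\le z_0+2P^{-1/4}\}\ge1/2 .$$
For $0<z\le z_0$, (14) then gives
$$\log\frac{V(z)}{V(z_0)}\le o(P)+\theta P(z_0-z)\le o(P)+(1-\rho)\gamma P\log\frac{z_0}z .$$
The last step uses $z_0-z\le z_0\log(z_0/z)$ and $\theta z_0\le(1-\rho)\gamma$.

Apply (2) with $x_0=\log z_0$, $\alpha=(1-\rho)\gamma P$, and $\beta=(1-\rho/2)\gamma P$. Proposition 1c) yields $\mathbf E_\pi(\log z_0-f)_+\to0$. Since $z_0\ge g(\theta_*)-8\kappa\rho\theta_0-o(1)$ and $\rho$ is arbitrary, the lower tail vanishes.

*Step 2—Codes with small estimation variance are rare.* Fix $\epsilon>0$, and define $\tau$ by $1/(1-\tau)=1+\epsilon$. Call $s$ *exceptional* if $\chi(s)>\tau$. Let $c_4$ be the constant in Lemma 3c), and choose $\rho>0$ with $\theta_0\rho<c_4/4$. By Lemma 3b), we can choose $0<\delta<c_4/4$ such that
$$\mu_{\theta_1}\{\varphi>g(\theta_1)+\rho/2\}\le e^{-2\delta P}.$$
Call a level $z'\ge\bar\varphi$ *low* if $\mu_{\theta_1}\{\varphi\ge z'\}>e^{-\delta P}$.

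For every low level there is $\theta\le\theta_1$ with
$$\mu_\theta\{z'\le\varphi\le z'+\rho\}\ge\tfrac12e^{-\delta P}.$$
If $z'\ge g(\theta_1)-\rho/2$, take $\theta=\theta_1$. Otherwise, solve $g(\theta)=z'+\rho/2$ and use Chebyshev's inequality. By (14), every low level therefore satisfies
$$\#\{s\text{ exceptional}:\varphi(s)\ge z'\}\le2e^{-c_4P/2}V(z'). \tag{16}$$

*Step 3—The SINR is not higher.* Let $z=\varphi(s)\ge g(\theta_*)+\epsilon$. Put $t=4\gamma P/m$ and $z'=ze^{-t}$. By (5),
$$P(z-z')=(2z/\gamma+o(1))\log P,\qquad\frac{mt^2}{4v}=(2/v+o(1))\log P .$$
By Proposition 1b), every challenger with SINR at least $z'$ is accepted with probability at least $P^{-\Lambda-o(1)}$. If neither code is exceptional, this improves to $P^{-1-\epsilon-o(1)}$. There are three cases.

1. *The level $z'$ is not low.* Lemma 4 at $\theta_1$ gives $V(z')\ge V(z)P^{2\theta_1z/\gamma-o(1)}$. We have $2\theta_1z/\gamma\ge2\theta_1/(\gamma\Lambda)>2\Lambda$. Hence $R(s)\ge V(z)P^{1+c}$ for some $c>0$.

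2. *The level $z'$ is low and $s$ is not exceptional.* For large $P$, $z'\ge g(\theta_*)+\epsilon/2$. Also $\theta_*z\ge\gamma(1+\epsilon)$. Lemmas 3b) and 4 at $\theta_*$ give $V(z')\ge V(z)P^{2+2\epsilon-o(1)}$. By (16), at least half of these challengers are not exceptional. Hence $R(s)\ge V(z)P^{1+\epsilon-o(1)}$.

3. *The level $z'$ is low and $s$ is exceptional.* List all such codes in decreasing order of SINR. By (16), the $j$th has $V(z')\ge\frac12je^{c_4P/2}$. Its escape rate is therefore at least $je^{c_4P/2}P^{-\Lambda-1}$.

By (13), the sum of $1/R(s)$ over the first two cases tends to zero. The sum over the third case is exponentially small. Lemma 1 now gives $\pi\{\varphi\ge g(\theta_*)+\epsilon\}\to0$. □

## References

[1] V. Krishnamurthy, X. Wang, and G. Yin, "Spreading code optimization and adaptation in CDMA via discrete stochastic approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 9, 2004.

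[2] S. Andradóttir, "A global search method for discrete stochastic optimization," *SIAM J. Optimiz.*, vol. 6, pp. 513–530, 1996.

[3] O. Namvar Gharehshiran, V. Krishnamurthy, and G. Yin, "Adaptive search algorithms for discrete stochastic optimization: A smooth best-response approach," arXiv:1402.3354, 2014.

[4] J. Brandt, B. Hammer, T. Kötzing, and J. Sander, "Analysis of search heuristics in the multi-armed bandit setting," arXiv:2604.08109, 2026.

[5] J. Acharya, M. Falahatgar, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Maximum selection and sorting with adversarial comparators," *J. Mach. Learn. Res.*, vol. 19, 2018.

[6] C. Gießen and T. Kötzing, "Robustness of populations in stochastic environments," *Algorithmica*, vol. 75, 2016.

[7] R. C. Ball, T. M. A. Fink, and N. E. Bowler, "Stochastic annealing," *Phys. Rev. Lett.*, vol. 91, 030201, 2003.

[8] A. Barrat and M. Mézard, "Phase space diffusion and low temperature aging," *J. Physique I*, vol. 5, 1995.

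[9] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, vol. 276, pp. 2582–2588, 2019; arXiv:1712.03676.

[10] S. Markon, D. V. Arnold, T. Bäck, T. Beielstein, and H.-G. Beyer, "Thresholding—a selection operator for noisy ES," in *Proc. Congr. Evolutionary Computation*, 2001.

[11] Z. Zhou and J. C. Spall, "Blind random search with noisy measurements: Almost sure convergence and convergence rates," arXiv:2610.33302, 2026.

[12] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.

[13] L. Saulis and V. A. Statulevičius, *Limit Theorems for Large Deviations*. Dordrecht, The Netherlands: Kluwer, 1991.
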